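\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{\LARGE\bf Voltage stability in DC microgrids with switching resistive
lines: order-sharp size limits for non-passive line-independent controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study DC microGrids (mGs) whose Distributed Generation Units (DGUs) have
linear local controllers and are coupled by resistive lines that Plug-and-Play
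(PnP) operations can change at any time. The line-independent controllers of
Tucci, Riverso and Ferrari-Trecate make DGUs passive, so they tolerate such
changes in mGs of any size. However, an arbitrarily small sensor lag can destroy
passivity. We determine, up to constant factors, the size limit that then
appears. The controlled converters are taken from a fixed finite set of types,
each stable up to a possible integrator and dissipative at low frequency. All
DGUs have the same large output capacitance $C$, while line conductances and
switching rates are unrestricted. The critical size is of order $C$ if at most
one DGU integrates its voltage error, and of order $\sqrt C$ if two or more do,
even if these are passive. In smaller mGs, voltages converge under all
switchings. With more non-passive DGUs, some periodic switching causes
exponential growth, although every fixed topology is stable. The proofs rest on
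two inequalities that bound voltage variations by line losses, and on a schedule
that amplifies the current circulating between two integrators.
\end{abstract}

\section{Introduction}
In a DC mG, converters that regulate local voltages interact through power lines.
When DGUs can join and leave, one would like to design each controller once,
without knowing the lines, the topology or the number of units.

The PnP design in \cite{Tucci16} uses the parameters of the lines incident to each
DGU. Tucci, Riverso and Ferrari-Trecate \cite{TRF} removed this dependence for
resistive lines, by means of a local Linear Matrix Inequality (LMI). Their
stability theorem concerns a fixed topology. However, their Lyapunov function
contains no line parameter, so it also keeps the state bounded when lines change
arbitrarily in time, for any number of DGUs. The underlying property is passivity,
which was later used for obtaining explicit gain ranges and for covering more
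general lines and loads \cite{Nahata,Strehle}.

Passivity is a constraint at all frequencies and is easily lost in an
implementation. This has motivated decentralized certificates that accept
non-passive devices, see \cite{Chevalier,Laib} for DC networks and \cite{Gorbunov}
for AC ones. These are frequency-domain tests for time-invariant
interconnections. For switching undirected networks there are sufficient
conditions of circle-criterion type \cite{Proskurnikov}, and the circle criterion
reduces to passivity when coupling gains are unrestricted. In the opposite
direction, passivity is necessary for stability against all passive environments
\cite{Colgate,Khong}, and a multiplier test can become exact when a system is
replicated sufficiently many times \cite{KS}. It is therefore natural to expect a
size limit for non-passive DGUs under switching. The works above do not say where
it lies. Bounds on capacitances and on the number of units appear in
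\cite{Cavanagh} and \cite{Ichikawa}, but they stem from other mechanisms, namely
constant power loads and an aggregate delayed loop gain.

In this paper, we find the order of the size limit as a function of the DGU
capacitance $C$, for large $C$ and a fixed finite set of converter types verifying
Assumption~\ref{ass:types} below. It is $C$ when at most one DGU has integral
action, and $\sqrt C$ otherwise (Theorem~\ref{thm:main}). The result has two parts.
First, we extend line-independent stability under arbitrary switching to mGs that
need not have any common quadratic Lyapunov function. Second, we construct
destabilizing schedules showing that, in both cases, the extension is optimal up to
a constant factor. In particular, there are mGs that remain stable under switching
after the addition of one DGU designed as in \cite{TRF}, but not after the addition
of a second one. To the best of our knowledge, both size laws are new.

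Some of our tools come from elsewhere. The clustering map in
Section~\ref{sec:losses} is the proximal map of the pairwise penalty of the
clustered lasso \cite{She}. Bounds on the motion of averaging systems that hold for
all graph sequences have been studied by Chazelle \cite{Chazelle}, for a different
functional. Proposition~\ref{pr:wave} uses time-shifted copies of one oscillation,
as in \cite{KS}, and its angle $\pi/2-\pi/n$ is the one found by Dmitriev and Dynkin
for stochastic matrices \cite{DD}. The low losses in Lemma~\ref{lem:ladder} are due
to stepwise charging \cite{Svensson}.

The model is given in Section~\ref{sec:model}. Stability is analyzed in
Sections~\ref{sec:fixed}--\ref{sec:stab}, and instability in
Section~\ref{sec:instab}. The main theorem is in Section~\ref{sec:pnp}.
Section~\ref{sec:ex} applies it to the controllers of \cite{TRF} with a sensor lag.

\textbf{Notation.} The Euclidean and $\ell^1$ norms are $|\cdot|$ and $|\cdot|_1$,
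the coordinate vectors are $e_i$, and $a_+=\max\{a,0\}$. A \emph{Laplacian} is a
matrix $M=\sum_{i<j}m_{ij}(e_i-e_j)(e_i-e_j)^T$ with $m_{ij}\ge0$. The
\emph{averaging matrix} $\Pi$ of a partition of the indices replaces each entry of
a vector by the mean over its block. It is a doubly stochastic orthogonal projector.
A function on a compact interval is \emph{piecewise analytic} if it has finitely
many pieces, each extending analytically to a neighborhood of the closed piece.

\section{DC microgrid model}\label{sec:model}
\subsection{DGU electrical model}
We use the averaged model with resistive lines adopted in \cite{TRF}, and let the
line conductances $g_{ij}=g_{ji}\ge0$ depend on time. Voltage references and load
currents are exogenous inputs, which we set to zero for studying stability. The
voltage of DGU $i\in\{1,\dots,N\}$ then obeys
\begin{equation}\label{eq:KCL}
C\dot V_i=I_{ti}-\sum_{j\neq i}g_{ij}(t)(V_i-V_j),
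\end{equation}
where $I_{ti}$ is the filter current and the capacitance $C$ is the same for all
DGUs. The filter and the local controller impose $-I_{ti}=H_i(s)V_i$. We call the
admittance $H_i$ the \emph{type} of DGU $i$.

\begin{assum}\label{ass:types}
All types belong to a finite set $\HH$, independent of $C$ and $N$. Each
$H\in\HH$ has the form
\[
H(s)=\frac{\kappa}{s}+G(s),\qquad \kappa\ge0,\quad G(0)>0,
\]
where $G$ is real rational and proper, with all poles in $\re s<0$.
\end{assum}

A DGU is of \emph{integral} type if $\kappa>0$ and of \emph{droop} type if
$\kappa=0$. It is \emph{non-passive} if $\re G(\ii\omega)<0$ for some $\omega>0$,
and \emph{passive} otherwise.

For instance, a Buck converter with filter parameters $(R_t,L_t)$ and the
controller of \cite{TRF} with gains $(k_1,k_2,k_3)$ has
\begin{equation}\label{eq:Hnom}
H(s)=\frac{(1-k_1)s+k_3}{s(L_ts+\bar R)},\qquad
\re H(\ii\omega)=\frac{(1-k_1)\bar R-k_3L_t}{\bar R^2+L_t^2\omega^2},
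\qquad \bar R=R_t-k_2 .
\end{equation}
This is a passive integral type in the gain range of \cite{Nahata}, that is
\begin{equation}\label{eq:gains}
k_1<1,\qquad k_2<R_t,\qquad 0<k_3<(1-k_1)\bar R/L_t .
\end{equation}

\subsection{State-space model of the switching mG}
Let $(A_i,B_i,\Gamma_i,D_i)$ be a realization of $G_i$ with $A_i$ Hurwitz, fixed once
for each type. The mG is described by
\begin{equation}\label{eq:mG}
C\dot V=-\iota-J-\LL(t)V,\qquad \dot\iota_i=\kappa_iV_i,\qquad
\dot\xi_i=A_i\xi_i+B_iV_i,\qquad J_i=\Gamma_i\xi_i+D_iV_i,
\end{equation}
where $\LL(t)$ is the Laplacian with weights $g_{ij}(t)$, and $\iota_i\equiv0$ for
droop DGUs. The state is $x=(V,\iota,\xi)$. A \emph{schedule} is a piecewise constant
Laplacian $\LL(\cdot)$ with finitely many switches in each bounded interval.

\begin{defn}
The mG is \emph{stable under switching} if there is $\mu$ such that, for all schedules
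and initial states, $\sup_{t\ge0}|x(t)|\le\mu|x(0)|$ and $V(t)\to0$. It is
\emph{destabilizable} if some solution grows exponentially under a periodic schedule
whose graph is connected at all times.
\end{defn}

Along an exponentially growing solution the voltages are unbounded, because with
bounded $V$ the state grows at most linearly.

\begin{rmk}
No bound is placed on the conductances, which is what line-independence means in
\cite{TRF}, or on the switching rate. An unplugged DGU is an isolated node, so $N$
counts all DGUs that ever take part in the mG.
\end{rmk}

\section{Size limits for line-independent controllers}
Assumption~\ref{ass:types} holds throughout this section. The symbols $K$ and $C_0$
denote positive constants that depend only on $\HH$ and can be enlarged from line to
line. We take $C_0\geq1$.

\subsection{Fixed topologies}\label{sec:fixed}
We first check that there is no size limit without switching.

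\begin{prop}\label{pr:fixed}
If $C\ge C_0$, system \eqref{eq:mG} is asymptotically stable for all $N$ and all
constant Laplacians $\LL$.
\end{prop}
\begin{proof}
Choose $\delta>0$ such that $\re G(s)>0$ for $|s|\le\delta$ and all types. Choose
$C_0$ such that $|H(s)|<C_0\delta$ for $\re s\ge0$, $|s|\ge\delta$ and all types.
Consider an eigenvector with eigenvalue $s$, $\re s\ge0$. If $V=0$, then $\xi=0$ and
hence $\iota=0$. Thus we can assume $|V|=1$. For $s\ne0$,
\[
Cs+V^*\LL V+\sum_iH_i(s)|V_i|^2=0 .
\]
For $s=0$ one has $\kappa_iV_i=0$, hence $V^*\iota=0$, and the same identity holds with
$G_i(0)$ in place of $H_i(s)$. If $|s|\le\delta$, the left-hand side has positive real
part. If $|s|>\delta$, then $|Cs+V^*\LL V|\ge C\delta$ exceeds the modulus of the sum.
Both cases are impossible.
\end{proof}

\subsection{Voltage variations and line losses}\label{sec:losses}
Since $G(0)>0$, a non-passive DGU can generate energy only when its voltage varies.
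We therefore need to know how much the lines must dissipate for making voltages
vary. The difficulty is that lines between DGUs at almost equal voltages can carry
large currents almost without losses. We eliminate these currents by clustering.

For $\eta>0$ and $v\in\Rset^N$, let $z$ be the unique minimizer of
\begin{equation}\label{eq:prox}
\frac12|z-v|^2+\frac\eta2\sum_{i<j}|z_i-z_j| .
\end{equation}
Partition the indices into blocks according to the value of $z_i$, and let $\Pi$ be the
averaging matrix.

\begin{lem}\label{lem:prox}
The following properties hold.
\begin{enumerate}[(a)]
\item $|z|\le|v|$ and $|v_i-z_i|\le\eta N/2$ for all $i$.
\item If $z_i>z_j$, then $v_i-v_j\ge z_i-z_j+\eta$.
\item For every Laplacian $M$,
\[
|\Pi Mv|_1\le2\sum_{i<j:\ |v_i-v_j|\ge\eta}m_{ij}|v_i-v_j|\le\frac2\eta\,v^TMv .
\]
\item If $v(t)$ is continuous and piecewise analytic on a compact interval, so is
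$z(t)$. The interval splits into finitely many pieces inside which $\Pi$ is constant and
$\dot z=\Pi\dot v$.
\end{enumerate}
\end{lem}
\begin{proof}
The minimizer is characterized by
\begin{equation}\label{eq:opt}
v_i-z_i=\frac\eta2\sum_{k\ne i}s_{ik},\qquad s_{ik}=-s_{ki}\in[-1,1],\qquad
s_{ik}=1\ \text{ if } z_i>z_k .
\end{equation}
As a proximal map, $v\mapsto z$ is nonexpansive, and it fixes $0$. Together with
\eqref{eq:opt}, this gives (a).

Let $z_i>z_j$. For each $k\ne i,j$, either $s_{ik}=1$ or $s_{jk}=-1$, so
$s_{ik}\ge s_{jk}$. Moreover $s_{ij}-s_{ji}=2$. This proves (b).

The vector $\Pi(e_i-e_j)$ vanishes if $i$ and $j$ are in the same block. Otherwise it has
$\ell^1$ norm $2$, and $|v_i-v_j|\ge\eta$ by (b). This proves (c).

For (d), fix the blocks and their order. Then \eqref{eq:opt} and the ordering
constraints form a finite system of linear equations and inequalities in $(v,z,s)$. By
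eliminating $(z,s)$, the set of $v$ producing this ordered partition is defined by
finitely many strict or weak affine inequalities. On each analytic piece of $v(t)$, an
affine function of $v(t)$ vanishes identically or has finitely many zeros. Hence the
ordered partition changes finitely many times. Averaging \eqref{eq:opt} over each block
shows that $\Pi v-z$ depends only on the ordered partition, which yields
$\dot z=\Pi\dot v$.
\end{proof}

In the next two propositions, $M(\cdot)$ is a schedule and $f$ is piecewise analytic.

\begin{prop}\label{pr:A}
If $\dot v=f-M(t)v$ on $I=[t_0,t_1]$, then
\[
|v(t_1)-v(t_0)|\le2\int_I|f|+2\Big(N\int_Iv^TMv\Big)^{1/2}.
\]
\end{prop}
\begin{proof}
Set $d_i=|v_i(t_1)-v_i(t_0)|$ and $\EE=\int_Iv^TMv$. Denote by $d^*_l$ and $f^*_l(t)$ the
numbers $d_i$ and $|f_i(t)|$ in decreasing order. By Lemma~\ref{lem:prox}(a) and (d), for
every $\eta>0$,
\[
d_i-\eta N\le\int_I|(\Pi f)_i|+\int_I|(\Pi Mv)_i| .
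\]
We sum over the $k(\eta)$ indices with $d_i>\eta N$. As $\Pi$ is doubly stochastic, the
moduli of any $k$ entries of $\Pi f$ add up to at most $f_1^*+\dots+f_k^*$. Using
Lemma~\ref{lem:prox}(c), we get
\[
\sum_i(d_i-\eta N)_+\le\int_I\sum_{l\le k(\eta)}f_l^*
+2\int_I\ \sum_{i<j:\ |v_i-v_j|\ge\eta}m_{ij}|v_i-v_j| .
\]
Now integrate over $\eta\in(0,\infty)$, noting that $l\le k(\eta)$ if and only if
$\eta<d_l^*/N$. The result is
\[
\frac{|d|^2}{2N}\le\frac1N\int_I\sum_ld_l^*f_l^*+2\EE\le\frac{|d|}{N}\int_I|f|+2\EE .
\]
Solving this quadratic inequality for $|d|$ concludes the proof.
\end{proof}

Integrators can sustain arbitrarily large constant currents while all voltages are
zero. For them we need an estimate that does not depend on the constant part of the
forcing. It comes with $N^2$ in place of $N$.

\begin{prop}\label{pr:B}
Let $0\le t_1-t_0\le1$, $T\ge1$ and $I=[t_0-T,t_1+T]$. If $\dot v=b+f-M(t)v$ on $I$, where
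$b\in\Rset^N$ is any constant vector, then
\begin{equation}\label{eq:B}
|v(t_1)-v(t_0)|^2\le330N^2\int_I\big(v^TMv+T|f|^2\big)+\frac9{T^2}\int_I|v|^2 .
\end{equation}
\end{prop}
\begin{proof}
Set $\EE=\int_Iv^TMv$ and $F=\int_I|f|$, and fix $\eta>0$. By Lemma~\ref{lem:prox}, outside
finitely many times,
\[
\dot z=u+p,\qquad u=\Pi b,\qquad p=\Pi(f-Mv),\qquad
\int_I|p|_1\le\sqrt NF+2\EE/\eta .
\]
We first discard the voltage levels at which $p$ matters. Let $\BB\subset\Rset$ be the set
of values $z_i(t)$, over all $i$ and all such $t\in I$ with $|u_i(t)|<2|p_i(t)|$. By
piecewise analyticity, $\BB$ is a finite union of intervals and points. At these times
$|\dot z_i|\le3|p_i|$, so the length of $\BB$ is at most $3\int_I|p|_1$. Let $\psi$ be the
continuous function with $\psi(0)=0$, slope $0$ on $\BB$ and slope $1$ elsewhere. Define
$y_i=\psi(z_i)$. Then $|y|\le|v|$, $\Pi y=y$, and
\begin{equation}\label{eq:yv}
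|y-v|\le\sqrt N\big(\eta N/2+6\EE/\eta\big)+3NF .
\end{equation}

Next, we show that $a=b^Ty$ is nondecreasing. Almost everywhere, either $\dot y_i=0$, or
$z_i\notin\BB$ and $\dot y_i=u_i+p_i$ with $|u_i|\ge2|p_i|$. In both cases
$u_i\dot y_i\ge\frac23\dot y_i^2$. Since $\Pi\dot y=\dot y$, we obtain
$\dot a=u^T\dot y\ge\frac23|\dot y|^2$. In particular,
\begin{equation}\label{eq:ya}
|y(t_1)-y(t_0)|^2\le\tfrac32\big(a(t_1)-a(t_0)\big).
\end{equation}

It remains to bound the increment of $a$ independently of $b$. The function
$S=\sum_i\int_0^{z_i}\psi$ verifies $0\le S\le|v|^2/2$ and
\[
\dot S=y^T\Pi\dot v=a+y^Tf-y^TMv .
\]
As $\psi$ is nondecreasing and $1$-Lipschitz, Lemma~\ref{lem:prox}(b) gives
$0\le y^TMv\le v^TMv$. For $0\le\theta\le T$, monotonicity of $a$ then implies
\begin{align*}
\theta a(t_1)&\le\int_{t_1}^{t_1+\theta}a
\le\tfrac12|v(t_1+\theta)|^2+\int_{t_1}^{t_1+T}|v||f|+\EE,\\
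-\theta a(t_0)&\le-\int_{t_0-\theta}^{t_0}a
\le\tfrac12|v(t_0-\theta)|^2+\int_{t_0-T}^{t_0}|v||f| .
\end{align*}
We add these inequalities, integrate over $\theta$, and use
$2T|v||f|\le|v|^2+T^2|f|^2$. This gives
\begin{equation}\label{eq:da}
a(t_1)-a(t_0)\le\frac2{T^2}\int_I|v|^2+\frac{2\EE}T+\int_I|f|^2 .
\end{equation}
The right-hand side does not depend on $\eta$. Combining \eqref{eq:yv}--\eqref{eq:da} and
taking the infimum over $\eta$,
\[
|v(t_1)-v(t_0)|\le N\sqrt{48\EE}+6NF+
\Big(\frac3{T^2}\int_I|v|^2+\frac{3\EE}T+\frac32\int_I|f|^2\Big)^{1/2}.
\]
Squaring, and using $F^2\le3T\int_I|f|^2$, yields \eqref{eq:B}.
\end{proof}

\subsection{Conditions for stability of the switching mG}\label{sec:stab}
\begin{prop}\label{pr:stab}
There is $c>0$, depending only on $\HH$, such that for $C\ge C_0$ the mG is stable under
switching in each of the following cases:
\begin{enumerate}[(a)]
\item $N\le cC$ and at most one DGU is of integral type;
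\item $N\le c\sqrt C$.
\end{enumerate}
\end{prop}
\begin{proof}
Fix a schedule, an initial state $x_0$ and a horizon $t_f>0$. Let $\|\cdot\|$ be the norm
of $L^2(0,t_f)$, and define
\[
W=\frac C2|V|^2+\sum_{i:\,\kappa_i>0}\frac{\iota_i^2}{2\kappa_i},\qquad
W^*=\max_{[0,t_f]}W,\qquad E=\int_0^{t_f}V^T\LL V,\qquad \Sigma=W^*+E+\|V\|^2,
\]
\[
\Delta_\tau V(t)=V(t)-V\big((t-\tau)_+\big),\qquad
\rho=\sup_{0\le\tau\le1}\|\Delta_\tau V\| .
\]
The triangle inequality gives $\|\Delta_\tau V\|\le(1+\tau)\rho$ for all $\tau\ge0$.

\emph{Energy balance.} Since $A_i$ is Hurwitz, $\|J\|\le K(\|V\|+|x_0|)$. Moreover,
\[
J_i(t)-G_i(0)V_i(t)=-\int_0^\infty\Gamma_ie^{A_i\tau}B_i\,\Delta_\tau V_i(t)\,d\tau
+\Gamma_ie^{A_it}\big(\xi_i(0)+A_i^{-1}B_iV_i(0)\big),
\]
and the vector of the right-hand sides has $L^2$ norm at most $K(\rho+|x_0|)$. Let
$h>0$ be the minimum of $G(0)$ over $\HH$. Integrating $\dot W=-V^TJ-V^T\LL V$ and using
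Young's inequality,
\[
W(t_f)+E+\frac h2\|V\|^2\le W(0)+K(\rho^2+|x_0|^2).
\]
The right-hand side is nondecreasing in $t_f$, so it also bounds $W^*$. Hence there is a
constant $K_1$, depending only on $\HH$ and fixed from now on, such that
\begin{equation}\label{eq:energy}
\Sigma\le K_1\big(W(0)+|x_0|^2+\rho^2\big).
\end{equation}
We will show that, in both cases,
\begin{equation}\label{eq:goal}
\rho^2\le\frac{\Sigma+|x_0|^2}{2K_1}.
\end{equation}

\emph{Case (a).} We take $c\le1$. Proposition~\ref{pr:A}, with $M=\LL/C$ and
$f=-(\iota+J)/C$, gives
\[
|\Delta_\tau V(t)|^2\le8\int_{(t-1)_+}^t\Big(|f|^2+\frac NCV^T\LL V\Big)
\quad\text{for }\tau\le1,
\qquad\text{hence}\qquad \rho^2\le8\|f\|^2+8cE .
\]
If there is no integral DGU, $\iota=0$. Otherwise, let it be DGU $1$, and set
$\sigma=\sum_iV_i$. Line currents cancel in the sum, so
$C\dot\sigma=-\iota_1-\sum_iJ_i$. For $t\ge T>0$, this implies
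\[
T\iota_1(t)=-C\big(\sigma(t)-\sigma(t-T)\big)-\int_{t-T}^t\sum_iJ_i
+\int_0^T\big(\iota_1(t)-\iota_1(t-\theta)\big)\,d\theta .
\]
For $t<T$ we use $\iota_1^2\le2\kappa_1W^*$. Altogether,
\[
\|\iota_1\|\le\frac{2C\sqrt N}T\|V\|+\sqrt N\|J\|+\kappa_1T\|V\|+\sqrt{2\kappa_1TW^*}.
\]
With $T=C^{3/4}$ and $N\le C$, we obtain $\|f\|^2\le KC^{-1/2}(\Sigma+|x_0|^2)$. Thus
\eqref{eq:goal} holds if $c$ is small and $C_0$ is large.

\emph{Case (b).} Let $T\ge1$, $\tau\le1$, $t\in[T+1,t_f-T]$ and $I_t=[t-T-1,t+T]$. We apply
Proposition~\ref{pr:B} with $t_0=t-\tau$, $t_1=t$ and
\[
M=\LL/C,\qquad b=-\iota(t)/C,\qquad
f(\theta)=-\big(\iota(\theta)-\iota(t)+J(\theta)\big)/C .
\]
From $\dot\iota_i=\kappa_iV_i$ one has
$\int_{I_t}|f|^2\le KC^{-2}\int_{I_t}(T^2|V|^2+|J|^2)$. When \eqref{eq:B} is integrated over
$t$, each instant is counted with weight at most $3T$. The remaining times in $[0,t_f]$ have
total length at most $3T$, and there $|\Delta_\tau V|^2\le8W^*/C$. Therefore
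\[
\rho^2\le K\Big(\frac{TN^2}C+\frac{T^4N^2}{C^2}+\frac1T+\frac TC\Big)(\Sigma+|x_0|^2).
\]
Since $N^2\le c^2C$, we get \eqref{eq:goal} by choosing first $T$ large, then $c$ small, and
finally $C_0$ large.

\emph{Conclusion.} By \eqref{eq:energy} and \eqref{eq:goal},
$\Sigma\le2K_1W(0)+(2K_1+1)|x_0|^2$ for all horizons and schedules. This bounds $V$ and
$\iota$, and hence $\xi$, by a multiple of $|x_0|$. It also gives $V\in L^2(0,\infty)$.
Finally, $\frac d{dt}|V|^2\le\frac2C|V||\iota+J|$ is bounded from above. Thus
$|V(t)|^2\ge\epsilon$ forces $|V|^2\ge\epsilon/2$ on a preceding interval of fixed length,
which cannot happen at arbitrarily large times. It follows that $V(t)\to0$.
\end{proof}

\begin{rmk}
If two DGUs have the same non-passive type, Proposition~\ref{pr:stab} cannot be obtained
from a common quadratic Lyapunov function, structured or not. Indeed, connect only these
two DGUs. The difference of their states has dynamics $F-ge_1e_1^T$, where $F$ describes
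one isolated DGU, the first coordinate is the voltage, and $g\ge0$ is arbitrary. Suppose
that $P$ is positive definite and $x^TPx$ is nonincreasing for all $g$. Letting
$g\to\infty$ forces $Pe_1$ to be parallel to $e_1$, which is the structure imposed in
\cite[Assumption~1]{TRF}. The inequality for $g=0$ then makes a multiple of $x^TPx$ a storage
function for the power injected into the DGU, contradicting non-passivity.
\end{rmk}

\subsection{Conditions for instability of the switching mG}\label{sec:instab}
We will use the following observation twice.

\begin{lem}\label{lem:limit}
Consider a subset of the DGUs, and let $\Phi$ be a limit of transition matrices of
schedules for this subset over finite intervals. If $\Phi$ has spectral radius larger than
one, the mG is destabilizable.
\end{lem}
\begin{proof}
By continuity, one of the transition matrices has spectral radius larger than one. This
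remains true after including the other DGUs as isolated nodes, and then adding a small
positive number to all conductances. It suffices to repeat the resulting schedule
periodically.
\end{proof}

The first construction does not need integrators.

\begin{prop}\label{pr:wave}
Let the mG contain $n\ge3$ DGUs of type $H$, and set $Y(s)=Cs+H(s)$. The mG is
destabilizable if, for some $\omega>0$,
\begin{equation}\label{eq:wave}
-\re Y(\ii\omega)>|Y(\ii\omega)|\sin(\pi/n).
\end{equation}
In particular, this holds if $H$ is non-passive, $C\ge C_0$ and $n\ge KC$.
\end{prop}
\begin{proof}
For $s_0=\epsilon+\ii\omega$ with $\epsilon>0$ small, one has
$-Y(s_0)=|Y(s_0)|e^{\ii\phi}$ with $|\phi|<\pi/2-\pi/n$. Let
\[
\theta_k=\omega t+2\pi k/n,\qquad v_k=\cos\theta_k,\qquad
w_k=|Y(s_0)|\cos(\theta_k+\phi),\qquad k=1,\dots,n .
\]
If $\LL(t)v(t)=w(t)$, then $V=e^{\epsilon t}v$, with the corresponding exponential internal
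states, solves \eqref{eq:mG}. We look for such a Laplacian.

Fix $t$. Since $v$ is not constant, the vectors $e_k-e_l$ with $v_k>v_l$ span the space of
zero-sum vectors, which contains $w$. By separation, $w$ is a strictly positive combination
of them provided that $y^Tw>0$ for each nonconstant $y$ such that $v_k>v_l$ implies
$y_k\ge y_l$. Such a $y$ is a constant plus a positive combination of indicators of nonempty
proper sets $S$ with $\min_Sv\ge\max_{S^c}v$.

Take the phases in $(-\pi,\pi]$. A set $S$ of this kind consists of $m<n$ consecutive phases,
whose mean $\bar\theta$ verifies $|\bar\theta|\le\pi/n$. Indeed, if $\bar\theta>\pi/n$, the
excluded phase $\bar\theta-(m+1)\pi/n$ has a larger cosine than the included phase
$\bar\theta+(m-1)\pi/n$, and the case $\bar\theta<-\pi/n$ is symmetric. Consequently,
\[
\sum_{k\in S}w_k=|Y(s_0)|\,\frac{\sin(m\pi/n)}{\sin(\pi/n)}\,\cos(\bar\theta+\phi)>0 .
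\]
Hence $\LL v(t)=w(t)$ has a solution with all conductances positive. The linear map from
conductances to $\LL v(t)$ is onto the zero-sum vectors, so this solution extends
continuously to nearby times. A partition of unity gives a continuous solution $\LL(t)$ of
period $2\pi/\omega$. Its transition matrix over one period has the eigenvalue
$e^{2\pi\epsilon/\omega}>1$, and Lemma~\ref{lem:limit} applies to its piecewise constant
approximations.

The last claim holds because $\re Y(\ii\omega)=\re G(\ii\omega)$ and
$|Y(\ii\omega)|\le C\omega+|H(\ii\omega)|$.
\end{proof}

The second construction uses $2n$ non-passive DGUs, indexed by $\pm1,\dots,\pm n$, and two
integral DGUs $p$ and $q$ that exchange a large current. When the line between $p$ and $q$ is
opened, this current quickly raises $V_p$ and lowers $V_q$. It can then move the voltages of
other DGUs without losses.

An \emph{ideal operation} is given by an averaging matrix $\Pi$ and a duration $t\ge0$. It
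replaces $V$ by $\Pi V$, and then runs \eqref{eq:mG} with the first equation changed into
$C\dot V=-\Pi(\iota+J)$. For $t>0$, it is the limit as $g\to\infty$ of the constant schedule
$\LL=g(\mathrm{Id}-\Pi)$. Indeed, solutions are bounded uniformly in $g$ on $[0,t]$, and
$V-\Pi V=O(e^{-g\theta/C}+1/g)$ at time $\theta$. The case $t=0$ is a further limit.
Therefore, Lemma~\ref{lem:limit} applies to finite products of ideal operations.

When the circulating current dominates, ideal operations follow, in a rescaled time $s$, the
\emph{fast model}
\begin{equation}\label{eq:fast}
V\leftarrow\Pi V,\qquad\text{then}\qquad \frac{dV}{ds}=\Pi(e_p-e_q).
\end{equation}
Let $V^\alpha$ denote the configuration $V_p=V_q=0$, $V_{\pm i}=\pm i\alpha/n$, and set
$\sigma_n=2\sum_{i=1}^n(i/n)^2\ge2n/3$.

\begin{lem}\label{lem:ladder}
For all $\alpha,\beta\in[-1,1]$, a finite sequence of operations \eqref{eq:fast} takes
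$V^\alpha$ to $V^\beta$, with
\[
\int(V_p-V_q)\,ds\le\frac{\sigma_n}2(\beta^2-\alpha^2)+\frac5n .
\]
\end{lem}
\begin{proof}
Along the flow in \eqref{eq:fast}, $\frac d{ds}\frac12|V|^2=V_p-V_q$. Averaging two voltages
that differ by $d$ lowers $\frac12|V|^2$ by $d^2/4$. Thus it suffices to keep the sum of these
losses below $5/n$. We describe the operations involving $p$. The mirrored ones, obtained by
exchanging $p$ with $q$ and $i$ with $-i$, are performed simultaneously. Hence $V_q=-V_p$ and
$V_{-i}=-V_i$ throughout.

\emph{Descent.} If $\alpha\ne0$, average $p$ with each of the $n$ DGUs having negative
voltage, from the highest to the lowest. The differences verify $d_1=|\alpha|/n$ and
$d_{k+1}=d_k/2+|\alpha|/n$, so $d_k\le2/n$. Including the mirrored operations, the loss is at
most $2/n$. Since $V_p$ decreases and each visited DGU is left at the current value of $V_p$,
at the end $p$ has the lowest voltage. This is also true if $\alpha=0$.

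\emph{Sweep.} Let $\delta=|\beta|/n$. Exchanging the labels $i$ and $-i$ if necessary, the final
voltage of DGU $\pm i$ must be $\pm i\delta$. Assign to it the intermediate target
$\pm(i-1)\delta$. Now let $V_p$ rise to $(n+1)\delta$. Each DGU whose intermediate target
exceeds its voltage joins the block of $p$ when $V_p$ reaches that voltage, and leaves when
$V_p$ reaches the target. The DGUs that must be lowered are the mirror images of these, so the
blocks of $p$ and $q$ stay disjoint. Only equal voltages are merged, and there is no loss.

\emph{Return.} For $i=n,\dots,1$, average $p$, which is at $(i+1)\delta$, with DGU $i$, which
is at $(i-1)\delta$. Both move to $i\delta$. Finally, average $p$ with $q$. The configuration
is now $V^\beta$, and the loss in this phase is $(2n+1)\delta^2\le3/n$.
\end{proof}

\begin{prop}\label{pr:pump}
Let $C\ge C_0$. If the mG contains two integral DGUs and at least $K\sqrt C$ further DGUs of
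one non-passive type $H$, it is destabilizable.
\end{prop}
\begin{proof}
\emph{Step 1: a voltage profile that releases energy.} Let $Hu$ denote the response of $H$ to
$u$ from rest. Choose $\omega>0$ with $\re G(\ii\omega)<0$. For $u=\frac12\cos\omega t$,
\[
\int_0^Tu\,(Hu)=\frac T8\re G(\ii\omega)+O(1),
\]
which is negative for large $T$. By approximation, there is a step function $u$ on $[0,T]$ with
$|u|\le1/2$ and $\int_0^Tu\,(Hu)=-2\gamma<0$. Extend it by zero, and let
$0=t_1<\dots<t_m=T$ include its jump times. The numbers $T$, $m$ and $\gamma$ depend only on $H$.

Take an isolated DGU of type $H$, initially at rest, and impose on its voltage $U$ the same
jumps as those of $u$. Then $U=u-\frac1C\int_0^tHU$. Hence $U-u=O(1/C)$ uniformly on $[0,T]$, and
$U(T^+)=O(1/C)$. For $C\ge C_0$ we get $|U|\le1$ and
\begin{equation}\label{eq:release}
\sum_{k=1}^m\frac C2\big(U(t_k^+)^2-U(t_k^-)^2\big)
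=\frac C2U(T^+)^2+\int_0^TU\,(HU)\le-\gamma .
\end{equation}
Set $n=\lceil\sqrt{8mC/\gamma}\,\rceil$. For each $k$, apply Lemma~\ref{lem:ladder} with
$(\alpha,\beta)=(U(t_k^-),U(t_k^+))$, and let $\Lambda$ be the sum of the $m$ integrals of
$V_p-V_q$. By \eqref{eq:release},
\begin{equation}\label{eq:Lambda}
\Lambda\le-\frac{2n\gamma}{3C}+\frac{5m}n<0 .
\end{equation}
From now on $C$ and $n$ are fixed. We use only the two integral DGUs $p$, $q$ and $2n$ DGUs of
type $H$.

\emph{Step 2: the circulating current.} Given $b\ge1$, introduce coordinates $(r,w)$ by
\[
\iota_p=-Cbr+\kappa_pw,\qquad \iota_q=Cbr+\kappa_qw .
\]
With $\bar\kappa=\kappa_p\kappa_q/(\kappa_p+\kappa_q)$, they verify
\begin{equation}\label{eq:r}
\dot r=-\frac{\bar\kappa}{Cb}(V_p-V_q),\qquad
\dot w=\frac{\kappa_pV_p+\kappa_qV_q}{\kappa_p+\kappa_q}.
\end{equation}
Let $y$ collect all state coordinates except $r$. We use two kinds of ideal operations.

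In a \emph{slow} operation, $\{p,q\}$ is a block and all other DGUs are isolated. Then $r$ is
constant, and the evolution of $y$ does not depend on $r$ or $b$. The pair behaves as one DGU
with capacitance $C$ and type $(H_p+H_q)/2$. By Proposition~\ref{pr:fixed}, applied after adding
these finitely many types to $\HH$, $y$ decays exponentially.

A \emph{fast} operation is an operation of Lemma~\ref{lem:ladder} with its duration divided by
$b$. In the time $s=bt$, it obeys
\[
\frac{dV}{ds}=r\,\Pi(e_p-e_q)+O(|y|/b),\qquad
\frac{dr}{ds}=-\frac{\bar\kappa}{Cb^2}(V_p-V_q),
\]
and the other components of $y$ have derivative $O(|y|/b)$. As $b\to\infty$, these linear
equations converge to ones in which only $V$ moves. For $r=1$, it moves according to
\eqref{eq:fast}.

\emph{Step 3: one period.} Perform the $m$ fast sequences of Step~1, separated by slow operations
of durations $t_{k+1}-t_k$. Consider the limit, as $b\to\infty$, of the solution starting from
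$(r,y)=(1,0)$. By induction on $k$, during the slow operations the state of DGU $\pm i$ is
$\pm i/n$ times the state of the DGU in Step~1, while $V_p$, $V_q$, $w$, $\xi_p$ and $\xi_q$ are
zero. Thus each fast sequence starts from the configuration for which it was designed.

It follows that the linear map $(r,y)\mapsto(r^+,y^+)$ produced by all these operations verifies
\[
r^+=r+b^{-2}(\lambda_br+\zeta_b^Ty),\qquad |\zeta_b|\le R,\qquad |y^+|\le R(|r|+|y|),
\]
where $R$ is independent of $b\geq1$ and, by \eqref{eq:Lambda} and \eqref{eq:r},
$\lambda_b\to\lambda=-\bar\kappa\Lambda/C>0$. Fix $b$ with $\lambda_b\ge\lambda/2$, and let
$\epsilon=\lambda/(4R)$. Append a slow operation long enough to multiply $|y|$ by at most
$\epsilon/(R+R\epsilon)$. The complete product maps the cone $\{|y|\le\epsilon r\}$ into itself,
and on this cone it multiplies $r$ by at least $1+\lambda/(4b^2)$. Its spectral radius is
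therefore larger than one, and Lemma~\ref{lem:limit} applies.
\end{proof}

\subsection{Critical size and PnP operations}\label{sec:pnp}
We can now state the main result.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:types}, there are $c,K,C_0>0$, depending only on $\HH$, with the
following property. Consider the mG \eqref{eq:mG} with common capacitance $C\ge C_0$, and let
\[
\nu=\begin{cases}
C&\text{if at most one DGU is of integral type},\\
\sqrt C&\text{if at least two DGUs are of integral type}.
\end{cases}
\]
\begin{enumerate}[(i)]
\item If the mG has at most $c\nu$ DGUs, it is stable under switching.
\item If the mG has at least $K\nu$ non-passive DGUs, it is destabilizable, although it is
asymptotically stable for every fixed topology.
\end{enumerate}
\end{thm}
\begin{proof}
Part (i) is Proposition~\ref{pr:stab}. In part (ii), after setting aside any two DGUs, at least
$(K\nu-2)/|\HH|$ non-passive DGUs share the same type. For $K$ large enough,
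Proposition~\ref{pr:wave} applies in the first case and Proposition~\ref{pr:pump} in the second.
Fixed topologies are covered by Proposition~\ref{pr:fixed}.
\end{proof}

\begin{cor}\label{cor:size}
Fix a non-passive type verifying Assumption~\ref{ass:types}. As $C\to\infty$, the smallest number
of its copies forming a destabilizable mG is $\Theta(C)$ for a droop type and $\Theta(\sqrt C)$
for an integral type.
\end{cor}

The two integral DGUs in part (ii) can be passive. This has the following consequence for local
plug-in tests.

\begin{cor}
Let $\HH$ consist of a non-passive droop type verifying Assumption~\ref{ass:types} and of the
passive type \eqref{eq:Hnom}--\eqref{eq:gains}. Let $C\ge C_0$ and $K\sqrt C\le N\le cC-1$, which
is possible for all large $C$. An mG made of $N$ DGUs of the first type is stable under switching.
It remains so after the addition of one DGU of the second type, and it is destabilizable after the
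addition of two.
\end{cor}

\begin{rmk}
The destabilizing schedules can be implemented by plugging DGUs in and out. In the proof of
Lemma~\ref{lem:limit}, all conductances are made positive. Each switch can then be replaced by
unplugging the DGUs one at a time and reconnecting each with its new lines. The plugged-in DGUs
always form a connected graph, as requested in \cite[Section~3.4]{TRF}. If this is done quickly
enough, the spectral radius over one period remains larger than one.
\end{rmk}

\section{Example: PnP controllers with a sensor lag}\label{sec:ex}
Assume that the controller of \cite{TRF} reads the voltage through the filter $1/(1+\tau s)$. Then
\eqref{eq:Hnom} becomes
\[
H_\tau(s)=\frac{\tau s^2+(1-k_1)s+k_3}{s(1+\tau s)(L_ts+\bar R)} .
\]
Expanding at $s=0$ and at $s=\infty$, one finds $\kappa=k_3/\bar R$ and
\[
G(0)=\frac{1-k_1-k_3(\tau+L_t/\bar R)}{\bar R},\qquad
\lim_{\omega\to\infty}\omega^2\re H_\tau(\ii\omega)
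=\frac1{L_t}\Big(\frac{k_1}\tau+\frac{\bar R}{L_t}\Big).
\]
Hence, for all gains \eqref{eq:gains} with $k_1<0$ and all sufficiently small $\tau>0$, $H_\tau$
is a non-passive integral type verifying Assumption~\ref{ass:types}. There is no size limit for
$\tau=0$, but by Corollary~\ref{cor:size} there is one of order $\sqrt C$ for each such $\tau$. If
the gains are kept fixed, a capacitance of order $N^2$ per DGU restores stability under switching,
and any $C\ge C_0$ that does so must be at least of this order.

For a numerical instance, take $R_t=0.1\ \Omega$, $L_t=1.8$~mH and $C=2.2$~mF, as for the first DGU
in \cite[Table~1]{TRF}. We choose $(k_1,k_2,k_3)=(-19,-3.5,1000)$ and $\tau=0.2$~ms. With
$\hat s=s/1000$,
\[
1.8\,Y=3.96\,\hat s+\frac{\hat s^2+100\hat s+5}{\hat s(\hat s+2)(\hat s+5)} .
\]
For identical DGUs and a fixed topology, the closed-loop modes are the roots of
\[
3.96\hat s^4+(27.72+\ell)\hat s^3+(40.6+7\ell)\hat s^2+(100+10\ell)\hat s+5,
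\]
where $\ell/1.8\ge0$ ranges over the eigenvalues of $\LL$. The Hurwitz determinants
$\Delta_2=729.432+195.04\ell+7\ell^2$ and $\Delta_3=(100+10\ell)\Delta_2-5(27.72+\ell)^2$ are
positive. Every fixed mG of these DGUs is therefore asymptotically stable. On the other hand,
\[
Y(5000\ii)\approx-0.5211+9.6360\,\ii,\qquad
-\frac{\re Y(5000\ii)}{|Y(5000\ii)|}>0.0539>\sin\frac{\pi}{59}.
\]
By Proposition~\ref{pr:wave}, any mG containing $59$ of them is destabilizable.

\section{Conclusions}
For the converter types of Assumption~\ref{ass:types} and a common large capacitance $C$,
line-independent stability under arbitrary switching extends beyond passivity up to a size of order
$C$ or $\sqrt C$, and no further. The smaller order appears as soon as two integrators can sustain a
circulating current. These are worst-case limits within the averaged model with resistive lines.
The destabilizing schedules use fast switching and large conductances, and we have not optimized
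the constants. Unequal capacitances, converter saturation and the dependence of the critical size
on a prescribed dwell time remain to be studied.

\end{document}
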